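# How Much Must a Monitor Remember? Memory and Patience in Courteous Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CA³NONY framework of Danassis and Faltings, agents share $R$ resources by backing off after collisions, and an authority limits each agent to one success per episode of $K$ steps. With perfect enforcement, this courtesy is an $\epsilon$-equilibrium for sufficiently patient agents. We determine, up to a factor $O(\log N)$, how patient $N=RK$ agents must be when the authority has $S\ge C\log N$ bits of memory. We assume that the authority does not know the participants in advance and that it punishes only violations of the quota. For large $K$ and $e^{-K/64}\le\epsilon\le 1/2$, courtesy can be made an $\epsilon$-Nash equilibrium once the discounted horizon is $H=O((K/\epsilon+N/S)\log N)$ episodes, and $H=\Omega(K/\epsilon+N/S)$ is necessary. When $C\log K\le H\le cN/S$, a single deviator can take $\Omega(\min\{K,\sqrt{N/(SH)}\})$ times its share, which is tight up to $O(\sqrt{\log N})$. The main step shows that the learning phase itself produces honest agents among whom a bully can hide.

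## 1 Introduction

Agents that share channels, charging stations or tasks must learn to take distinct actions. A simple way is to give up a contested resource with constant probability. Such courtesy invites bullying, since an agent that never gives up drives everyone else away [12]. Danassis and Faltings [5] therefore pair courtesy with a monitoring authority, which records successful accesses and enforces a quota. They prove that courtesy is then an approximate equilibrium if the discount factor is close enough to one.

The appeal of their framework, CA³NONY, is that the authority is simple. Their theorem, however, assumes perfect enforcement, for example by a log of all $N$ successes of an episode. It also leaves the required patience open. Inserting their convergence bound into their proof gives a sufficient horizon of order $N\log K\,(\log N+R)/\epsilon$ episodes. We ask how far the log and the horizon can be reduced. The two questions are linked, because an authority that remembers little catches cheaters late, and late punishment deters only patient agents.

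We consider an ad-hoc population of $N=RK$ agents whose identifiers the authority learns only from their successes. The authority stays passive until it raises an alarm, and it must rarely do so when the quota is respected. Our lower bounds assume that $K$ exceeds a constant. The contributions are:

- **The patience threshold.** With $S\ge C\log N$ bits and $e^{-K/64}\le\epsilon\le1/2$, the horizon needed for an $\epsilon$-Nash equilibrium is $K/\epsilon+N/S$, up to a factor $O(\log N)$ (Theorem 1).
- **The gain from bullying.** For $C\log K\le H\le cN/S$, a deviator can multiply its share by $\Omega(\min\{K,\sqrt{N/(SH)}\})$, and a sampling authority nearly matches this (Theorem 2).
- **The other authorities proposed in [5].** For $R$ above a constant, Theorem 1 also holds for decentralized monitors that exchange $S$ bits per episode (Corollary 1). Artificial cash with a fixed commission and no reissue fails against patient agents (Proposition 1).

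Our positive results evaluate deviations at the start of the game. The negative results exhibit profitable deviations from the start, so they also rule out subgame-perfect equilibria.

## 2 Related Work

The learning rule is due to Cigler and Faltings [4], and the quota and the authority were added in [5]. Neither paper limits the authority's memory or gives a lower bound on patience.

The relation between monitoring and discounting is studied by Sugaya and Wolitzky [15] for general repeated games, and by van der Schaar, Xiao and Zame [16] for resource sharing. There the constraint is the quality of the signal. Our authority sees every success without error but cannot store what it sees. Our $K/\epsilon$ bound applies the familiar principle that an agent who is rarely pivotal cannot be disciplined [7]. Proposition 1 is in the spirit of Kocherlakota's observation that one concealable money is an imperfect substitute for memory [10].

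Detecting overuse with little memory is a standard task in networks [6, 14], and communication lower bounds have been applied to related detection problems [11]. Our authority is a form of sample-and-hold [6]. The closest lower bounds concern finding an item that occurs $t$ times in a stream of length $N$, which needs (passes) $\times$ (space) $=\Omega(N/t^2)$. This is known for worst-case streams, through multiparty disjointness [1, 2, 8, 9], and for i.i.d. streams, as the needle problem [13, 3].

Those bounds do not apply directly here, because the stream is produced by the learning rule. Winners move between slots, the order changes from one episode to the next, and a bully alters the dynamics in which it hides. Our main technical result, Lemma 6, extracts a product distribution from these dynamics. The information argument that follows it is that of Bar-Yossef et al. [2] and Jayram [9], which we reproduce in the form we need.

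## 3 Courtesy under a Bounded Authority

### 3.1 The Repeated Allocation Game

There are $R$ resources and $N=RK$ agents, with $K\ge2$. An *episode* consists of $K$ steps, which carry the *contexts* $1,\dots,K$ in order. A *slot* is a pair of a context and a resource, so there are $N$ slots.

In each step an agent accesses one resource or yields. A lone access is a *success* and pays $1$. A collision pays $\zeta<0$ to each participant. Yielding pays $0$, and a yielding agent may monitor one resource to learn whether it is free.

Payoffs are discounted by $\delta$ per step. We put $\gamma=\delta^K$ and define the *horizon*
$$H=\frac1{1-\gamma}.$$
One success in every episode is worth between $H-1$ and $H$. We assume $H\ge2$ throughout.

### 3.2 The Courteous Convention

We recall Algorithm 1 of [5]. Fix a back-off probability $p\in(0,1)$ and let $q=1-p$. All constants below depend only on $p$ and $\zeta$.

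A courteous agent keeps a value $g(k)\in\{Y,1,\dots,R\}$ for each context $k$. These values start independent and uniform. The agent is *active* if it has had no success earlier in the current episode. In context $k$ it acts as follows.

- If $g(k)=r$, it *claims* the slot $(k,r)$. If active, it accesses that slot, and after a collision it sets $g(k)=Y$ with probability $p$.
- If $g(k)=Y$, it monitors a uniformly random resource $r$, and sets $g(k)=r$ if $r$ is free.

We draw each agent's randomness in advance as a *seed*. The seed has one independent component per context. That component holds the initial value and, for every episode, a resource to monitor and a back-off coin.

Our deviator will be a *squatter*. It picks target slots in distinct contexts and accesses all of them in episodes $1,\dots,L$. Afterwards it *keeps* accessing those targets where it succeeded in episode $L$, and it *drops* the others.

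In the next two lemmas the authority does not interfere, and all agents are courteous except for at most one squatter with fixed targets. Let $A_{k,e}$ be the set of courteous agents with no success in contexts $1,\dots,k-1$ of episode $e$.

**Lemma 1.** *For $1\le k\le K+1$ we have $A_{k,e+1}\subseteq A_{k,e}$. The winner of a slot wins it again in the next episode if it is the squatter or is still active there.*

*Proof.* The inclusion is trivial for $k=1$. Assume it for $k$, and let $(k,r)$ have a winner in episode $e$. The slot was busy, so it gained no claims. Its other claimants were inactive and remain so, and the squatter adds no targets. Thus the winner has no rival there in episode $e+1$. A courteous winner therefore succeeds there or earlier, which gives the inclusion for $k+1$. ∎

Each slot has an *initial contest*, opened in episode $0$, whose *entrants* are its initial claimants. A *later contest* opens in episode $e\ge1$ if the slot is free and some active agents monitor it. These agents are its entrants.

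An entrant's *persistence* is the least $j\ge1$ such that its coin for episode $e+j$ says to back off. Persistences are independent geometric variables of mean $1/p$. An entrant whose persistence exceeds all the others is the *champion*. Let $\lambda=2q/(2-p)$.

Fixing the seed components of earlier contexts fixes the active sets of a context. So we may study one context at a time.

**Lemma 2.** *Consider one context with $n$ courteous agents and fixed active sets $A_1\supseteq A_2\supseteq\cdots$, with limit $A_\infty\neq\emptyset$.*

*(a) Given the past and its entrants, a later contest has a champion with probability at least $\lambda$. That champion never gives up its claim.*

*(b) The expected number of later contests at a slot is at most $n/(\lambda|A_\infty|)$.*

*Proof.* (a) The probability bound is from the appendix of [5]. When the number of persisting entrants drops from $i\ge2$ to below $2$, the odds of one survivor against none are $iq/p\ge2q/p$.

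The slot was free, so no squatter uses it any more. While the champion is active, the slot is busy and gains no claims. Every other entrant backs off or becomes inactive before the champion's coin first says to back off. After that the champion never collides.

(b) The members of $A_e$ have been active in all episodes up to $e$ and have i.i.d. seed components. So each is equally likely to be the champion of a contest opened at the slot in episode $e$. The probability of such a champion in $A_\infty$ is therefore at least $\lambda|A_\infty|/n$ times the probability that the contest opens. After a champion from $A_\infty$, the slot is never free again. These events are thus disjoint for different $e$, and summing over $e$ gives the bound. ∎

### 3.3 Authorities and Rationality

The agents carry distinct identifiers, drawn uniformly from $\{1,\dots,N^3\}$ and not given to the authority. In each step the authority sees the *outcome* of each of the $R$ slots: free, collision, or success together with the winner's identifier.

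An *$S$-bit authority* knows all parameters and has a clock, a secret random string and unlimited computing power. It is subject to three conditions.

1. It carries only $S$ bits from one step to the next. One of them records whether it has raised the *alarm*.
2. Before the alarm it does not affect play. Afterwards it may turn any success into a failure with payoff in $[\zeta,0]$.
3. On every sequence of outcomes in which no identifier succeeds twice within an episode, it raises the alarm with probability at most $1/100$.

Condition 3 expresses the rule of [5] that punishment follows a violation of the quota.

Let $U$ be an agent's expected payoff when everyone is courteous. Let $V$ be the supremum of its expected payoff over all its strategies when the others are courteous. Using the multiplicative notion of [5], we call courtesy an *$\epsilon$-equilibrium* if $U\ge(1-\epsilon)V$. Note that $U\le H$.

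The following theorems hold for suitable positive constants $c$, $C$ and $K_0$.

**Theorem 1.** *Let $0<\epsilon\le1/2$.*

*(i) If $S\ge C\log N$ and $H\ge C\,(K/\epsilon+N/S)\log N$, then courtesy is an $\epsilon$-equilibrium under some $S$-bit authority.*

*(ii) If $K\ge K_0$, $\epsilon\ge e^{-K/64}$, and courtesy is an $\epsilon$-equilibrium under some $S$-bit authority, then*
$$H\ge c\left(\frac K\epsilon+\frac NS\right).$$

**Theorem 2.** *(i) If $S\ge C\log N$, then some $S$-bit authority that never raises a false alarm ensures*
$$V\le H\min\left\{K,\left\lceil\sqrt{\frac{CN\log N}{SH}}\right\rceil\right\}.$$

*(ii) If $K\ge K_0$ and $C\log K\le H\le cN/S$, then under every $S$-bit authority*
$$V\ge cH\min\left\{K,\sqrt{\frac N{SH}}\right\}.$$

For fixed $\epsilon$, and up to logarithmic factors, the log of $N$ entries can thus be cut to $R$ entries at no cost in patience. Any further saving in memory must be paid for by a proportionally longer horizon. Taking $\epsilon=e^{-K/64}$ shows that an exact equilibrium needs a horizon exponential in $K$, whatever the memory.

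### 3.4 When Courtesy Pays Off

We first bound what an agent loses while the system learns. We count its collisions and missed episodes directly, without waiting for the whole system to converge.

**Lemma 3.** *If the authority never interferes with courteous play, then $U\ge H-O(K\log K+\log N)$.*

*Proof.* In context $k$, at least $(K-k+1)R$ agents are active forever. By Lemma 2(b), the expected total number of later contests is at most
$$\sum_{k=1}^K\frac{RK}{\lambda(K-k+1)}=O(N\log K).$$

Suppose that $y$ active agents monitor in some step. A free slot then receives $y/R$ entrants in expectation, and a contest opens there with probability
$$1-(1-1/R)^y\ge\frac y{y+R}.\tag{1}$$
Since $y\le N$, the expected number of entries into later contests is at most $K+1$ times the expected number of those contests. There are at most $NK$ initial entries. Each entry costs its agent at most $1/p$ collisions in expectation. So the agents suffer $O(NK\log K)$ collisions in expectation.

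Next we count free slots in a fixed context $k$. In episode $e$, let $F_e$ be the number of free slots, $x_e$ the number of colliding agents and $y_e$ the number of active monitoring agents. Put $u_e=x_e+y_e=|A_{k+1,e}|$. At least $R$ agents are active, so $F_e\le u_e$. We ignore episodes with $u_e=0$.

Let $M_e$ be the number of champions of contests opened in this step. If $y_e<u_e/2$, then $F_e\le2x_e$. Otherwise, (1) and Lemma 2(a) give $\mathbb E[M_e\mid\text{past}]\ge\lambda F_eu_e/(u_e+2R)$. In both cases,
$$F_e\le2x_e+\lambda^{-1}\left(1+\frac{2R}{u_e}\right)\mathbb E[M_e\mid\text{past}].\tag{2}$$

An agent is champion of at most one later contest in context $k$. By Lemma 1, the champions of contests opened from episode $e$ onwards all lie in $A_{k+1,e}$. Hence the $i$th last champion enters when $u_e\ge i$, and
$$\sum_eM_e\left(1+\frac{2R}{u_e}\right)\le N+2R(1+\ln N).$$
Summing (2) over episodes and contexts bounds the expected number of free outcomes by $O(NK\log K+N\log N)$.

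In each episode, the number of agents without a success equals the number of slots without one. By symmetry, each agent has $O(K\log K+\log N)$ missed episodes and collisions in expectation. ∎

The authority audits a random sample of slots.

**Lemma 4.** *Let $h\ge1$ and $1\le b\le K$ be integers with $hb^2H\ge4N$. Some authority with $O(h\log N)$ bits and no false alarms ensures $V\le bH$.*

*Proof.* Split each episode into $b$ intervals of at most $\lceil K/b\rceil$ steps. Each has at most $2N/b$ slots. In each interval the authority samples $h$ of the slots uniformly and afresh, or all of them if there are fewer. It stores their winners until the interval ends. If a stored agent succeeds again within the interval, the authority raises the alarm and refuses that agent forever. Only the deviator can trigger the alarm.

Fix the randomness of all agents, so that play is determined up to the alarm. Call a success of the deviator *risky* if no alarm precedes it and it is not the deviator's first in its interval. At a risky success, the absence of an earlier alarm reveals only that certain other slots were not sampled. So the slot of the deviator's previous success was sampled with conditional probability at least $\theta=\min\{1,hb/(2N)\}$.

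Let $X$ be the sum of $\gamma^{e-1}$ over the risky successes, where $e$ is the episode of the success. Let $E\le\infty$ be the episode of the alarm. Then $\mathbb E[\gamma^{E-1}]\ge\theta\,\mathbb E[X]$. The deviator's payoff is at most
$$b\sum_{e\le E}\gamma^{e-1}+X=bH-b(H-1)\gamma^{E-1}+X.$$
The hypothesis and $H\ge2$ give $\theta b(H-1)\ge1$, so the expectation is at most $bH$. ∎

*Proof of Theorems 2(i) and 1(i).* Take $h=\Theta(S/\log N)$ and $b=\lceil2\sqrt{N/(hH)}\rceil$. If $b>K$, use the trivial bound $V\le KH$. Otherwise apply Lemma 4. This proves Theorem 2(i). Under the hypothesis of Theorem 1(i) we have $b=1$, so $V\le H$, and Lemma 3 gives $U\ge(1-\epsilon)H$. ∎

### 3.5 When Courtesy Does Not Pay Off

#### 3.5.1 Skipping collisions

The first deviation respects the quota. It omits accesses that almost certainly affect nobody else.

**Lemma 5.** *Under the hypotheses of Theorem 1(ii), $H\ge|\zeta|K/(30\epsilon)$.*

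*Proof.* In the first $\lfloor K/2\rfloor$ steps of the game, the deviator yields whenever the rule says to access, and it updates its state as if it had collided. Otherwise it is courteous. Couple this run with the courteous run, using the same randomness.

Call the courteous run *bad* if one of these accesses meets fewer than two other agents. In step $k\le K/2$, at least $N-1-(k-1)R\ge N/2$ other agents are active. Each accesses a given resource independently with probability $1/(R+1)$, so the mean number met is at least $K/4$. By the Chernoff bound, the run is bad with probability at most $Ke^{-K/32}$.

If the run is not bad, the authority and the other agents see the same in both runs. The deviator then saves at least $|\zeta|\gamma\ge|\zeta|/2$ for each of its initial claims in these steps. The mean number of such claims is at least $K/5$. In a bad run the payoffs differ by at most $(1+|\zeta|)KH$. For $K\ge K_0$ this gives
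$$V-U\ge\frac{|\zeta|K}{10}-(1+2|\zeta|)K^2He^{-K/32}\ge\frac{|\zeta|K}{10}-\epsilon H.$$
In an $\epsilon$-equilibrium $V\le2H$, so $V-U\le2\epsilon H$. The claim follows. ∎

#### 3.5.2 Hiding among honest agents

The second deviation takes several slots during the learning phase. Let $\alpha=\lambda/4000$. Choose *blocks* $\mathcal B_1,\dots,\mathcal B_t$ of $B$ slots each, within the first $\alpha K$ contexts. All contexts of $\mathcal B_i$ must precede those of $\mathcal B_{i+1}$. The squatter draws independent uniform targets $T_i\in\mathcal B_i$. Let $I$ be the set of indices of the targets it keeps.

Some courteous agents happen to hold on to an initial claim, win it early, and never matter anywhere else. Their slots look like the squatter's. The next lemma makes this precise, and it is proved in the appendix.

**Lemma 6.** *There is a constant $\rho>0$ such that, for $K\ge K_0$ and a suitable $L=O(\log K)$, the following holds for the run without interference. There is a function $\sigma$ of the seeds and targets, called the skeleton, and a set of good skeletons, with these properties.*

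*(a) $\Pr[\sigma\text{ is good}]\ge0.9$ and $\Pr[|I|<\rho t/2]\le4/(\rho t)$.*

*(b) The skeleton determines $I$ and a set $W\subseteq\bigcup_i\mathcal B_i$ containing the kept targets. It determines whether each slot in each episode is free, a collision or a success, and it determines which agent wins each success outside $W$. Each slot of $W$ is only ever won by one agent, its holder. The squatter holds the kept targets. The other holders are distinct courteous agents. No holder ever succeeds outside $W$.*

*(c) Given a good $\sigma$, the targets $T_i$, $i\in I$, are independent, with laws $\pi_i$ on $W\cap\mathcal B_i$. Moreover,*
$$\mathbb E\Big[\mathbf 1_{\{\sigma\text{ good}\}}\sum_{i\in I}\max_s\pi_i(s)\Big]\le\frac tB.$$

**Lemma 7.** *An $S$-bit authority facing this squatter raises the alarm within $P$ episodes with probability at most $0.15+8\ell t/B$, where $\ell=SP$.*

*Proof.* Up to the alarm, the authority sees the run without interference. We treat the agents' identifiers as independent and uniform, which changes probabilities by at most $1/(2N)$. Fix a good skeleton, and let $X_s$ be the identifier shown at $s\in W$.

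Under the *null law*, all $X_s$ are independent and uniform. The outcomes then respect the quota unless two of at most $2N$ identifiers coincide. By Condition 3, the alarm has probability at most $0.01+2/N\le0.02$.

By Lemma 6, the true law arises from the null law as follows. Draw a uniform identifier $z$. Then, independently for each $i\in I$, *plant* $z$ in block $i$ by setting $X_s=z$ at a slot $s\sim\pi_i$.

*A protocol.* Give player $i\in I$ the input $X^{(i)}=(X_s)_{s\in W\cap\mathcal B_i}$. Fix all other identifiers and the authority's random string. We average over them at the end. In each episode, player $i$ simulates the authority over the contexts of $\mathcal B_i$ and writes the resulting memory on a blackboard. Everyone can simulate the remaining steps. Each player writes at most $\ell$ bits, and the transcript $\Pi$ determines whether the alarm was raised.

For fixed $z$ and $J\subseteq I$, let $Q_J$ be the law of $\Pi$ when $z$ is planted in the blocks of $J$. Let $\psi_J=\sqrt{Q_J}$, a unit vector in Euclidean space.

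*One block.* We have $\|\sqrt Q-\sqrt{Q'}\|^2\le\mathrm{KL}(Q\|Q')$, and relative entropy is convex. With mutual information taken under the null law,
$$\mathbb E_z\|\psi_{\{i\}}-\psi_\emptyset\|^2\le\sum_s\pi_i(s)\,\mathrm I(X_s;\Pi)\le\max_s\pi_i(s)\;\mathrm I(X^{(i)};\Pi)\le\ell\max_s\pi_i(s).\tag{3}$$
The second step uses the independence of the $X_s$. The last step uses that the other inputs are independent of $X^{(i)}$ and that, once they are fixed, $\Pi$ takes at most $2^\ell$ values.

*All blocks.* We use Jayram's inequality [9]:
$$\|\psi_I-\psi_\emptyset\|^2\le4\sum_{i\in I}\|\psi_{\{i\}}-\psi_\emptyset\|^2.\tag{4}$$
To verify it, note that the probability of a transcript under $Q_J$ is a product with one factor per player. The $i$th factor depends on $J$ only through whether $i\in J$. Hence $\|\psi_J-\psi_{J'}\|=\|\psi_{J\cup J'}-\psi_\emptyset\|$ for disjoint $J$ and $J'$.

For an even number $n$ of disjoint sets $J_1,\dots,J_n$,
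$$\sum_{j<j'}\|\psi_{J_j}-\psi_{J_{j'}}\|^2\le n\sum_j\|\psi_{J_j}-\psi_\emptyset\|^2.$$
A random perfect matching contains each pair with probability $1/(n-1)$. So we can merge the sets in pairs while multiplying $\sum_j\|\psi_{J_j}-\psi_\emptyset\|^2$ by at most $n/(n-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain (4).

*Conclusion.* Every event $\mathcal E$ satisfies $Q_I(\mathcal E)\le2Q_\emptyset(\mathcal E)+2\|\psi_I-\psi_\emptyset\|^2$. By (3), (4) and Lemma 6, the alarm has probability at most
$$\frac1{2N}+0.1+0.04+\frac{8\ell t}B.\qquad∎$$

*Proof of Theorem 2(ii).* Put $P=\lceil2H\rceil\le3H$ and
$$t=\left\lfloor\min\left\{\alpha K,\sqrt{\frac{\alpha N}{192\,SH}}\right\}\right\rfloor.$$
For suitable $c$ and $K_0$ we have $t\ge40/\rho$. Let each block consist of all slots of $\lfloor\alpha K/t\rfloor$ consecutive contexts, so that $B\ge\alpha N/(2t)$. By Lemma 7, the alarm is raised within $P$ episodes with probability at most $0.4$. By Lemma 6(a), with probability at least $1/2$ there is no such alarm and $|I|\ge\rho t/2$.

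The deviator acts as the squatter, except that it stops for good after episode $P$ or at its first failure after episode $L$. Its losses are at most $|\zeta|(tL+1)$. Since $L\le H$ and $\gamma^P\ge\gamma^{2H+1}\ge1/32$, a slot won in each of the episodes $L+1,\dots,P$ is worth at least $H/32$. For $H\ge C\log K$ we get
$$V\ge\frac{\rho tH}{128}-|\zeta|(tL+1)\ge\frac{\rho tH}{256}.\tag{5}$$
This is the claimed bound. ∎

*Proof of Theorem 1(ii).* Lemma 5 gives $H=\Omega(K/\epsilon)$. In particular $H\ge C\log K$ once $K_0$ is large. If $K$ and $N/(SH)$ both exceeded a large enough constant, Theorem 2(ii) would give $V>2H$. This is impossible in an $\epsilon$-equilibrium, so $H=\Omega(N/S)$ as well. ∎

### 3.6 Decentralized Monitors and Artificial Cash

A *decentralized authority* has one monitor per resource. Each monitor sees only the outcomes of its own resource and has unlimited memory. The monitors share a clock and a random string. They write at most $S$ bits per episode on a common blackboard, where the board and the random string determine who writes next and when. Any monitor may raise the alarm, after which communication is free. Conditions 2 and 3 still apply.

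**Corollary 1.** *If $R$ exceeds a constant, Theorem 1 holds for decentralized authorities.*

*Proof.* For (i), use Lemma 4 with $b=1$ and post the outcomes of the sampled slots.

For (ii), Lemma 5 is unchanged. Fix a constant $t>512/\rho$, and form $t$ disjoint groups of $\lfloor R/t\rfloor$ resources. Let $\mathcal B_i$ consist of the slots of the $i$th group in the $i$th run of $\lfloor\alpha K/t\rfloor$ contexts. Then $B=\Omega(N)$.

In the proof of Lemma 7, let player $i$ simulate the monitors of group $i$ and finally announce whether one of them raised the alarm. Everyone can simulate the remaining monitors. The lemma then holds with $\ell=SP+1$. If $SH/N$ is below a small constant, the alarm probability is at most $0.4$, and (5) gives $V>2H$. ∎

The artificial-cash scheme of [5] moves the memory into the agents' wallets. Each agent starts with $m$ units. In episode $e$, an access requires a fee $f_e=(1-\xi)^{e-1}m$. The fee is refunded, less a commission $\xi f_e$ on success.

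**Proposition 1.** *Fix $N$, $K$ and $\xi\in(0,1)$. If the cash is never reissued and paid accesses are not punished, then $V/H\to K$ as $\delta\to1$.*

*Proof.* The deviator yields until an episode $e_0$ with $(K+1)f_{e_0}\le m$. From then on it accesses resource $1$ in every step. Its commissions total at most $K\xi\sum_{e\ge e_0}f_e=Kf_{e_0}$, so it can always pay.

Resource $1$ is never free again and gains no claims. Each of the at most $NK$ existing claims on it causes at most $1/p$ collisions in expectation. Thus
$$\frac{\delta^{Ke_0}}{1-\delta}-\frac{(1+|\zeta|)NK}p\le V\le\frac1{1-\delta}.$$
Finally, $(1-\delta)H\to1/K$. ∎

So for any $\epsilon<1-1/K$, courtesy under this scheme is not an $\epsilon$-equilibrium once the agents are patient enough. The limit $\xi\to0$ taken in [5] cannot be replaced by a small fixed commission. The proposition does not cover their alternative of periodically replacing the currency.

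## 4 Conclusion

For authorities that meet the agents ad hoc and punish only violations, we have located the patience that courtesy requires under high congestion, up to a logarithmic factor. The term $K/\epsilon$ comes from the collisions of the learning phase, and no amount of memory removes it. The term $N/S$ is the time needed to find a bully among the honest agents that resemble it.

The results are asymptotic, and our constants are far from practical. The memory bound does not cover authorities that know the list of participants, issue tokens, or punish on circumstantial evidence such as unusual collision patterns. We have not determined the threshold for such authorities, nor closed the logarithmic gap.

## A Appendix: Proof of Lemma 6

Choose a constant $\mu\ge16$ so large that
$$\eta:=\sum_{j\ge0}\exp(-\mu q^{-j}/32)\le\frac1{300}.$$
Let $L$ be the largest integer with $q^{L-1}N/(R+1)\ge\mu$. For $K\ge2\mu$ we have $1\le L=O(\log K)$. Put $\rho=e^{-2\mu/q}$.

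A target is busy during the first $L$ episodes and gains no claims. So it is kept if no courteous agent claims it initially with persistence at least $L$. This event has probability
$$\left(1-\frac{q^{L-1}}{R+1}\right)^{N-1}\ge\rho.$$
These events are independent for different targets, because the contexts differ. Chebyshev's inequality gives the second half of (a).

### A.1 The Skeleton

Split the $N-1$ courteous agents into a fixed *crowd* of $\lceil N/2\rceil$ agents and $d$ *candidates*. Then $d+1\ge N/3$. An access is *covered* if at least two crowd members access the same slot in the same episode. Adding or removing a covered access of a candidate changes no outcome.

**Definition.** A candidate is a *decoy* at $s\in\bigcup_i\mathcal B_i$ if it accesses $s$ in every episode, succeeds there in episode $L$, and all its other accesses are covered. Crowd members and non-decoy candidates are *listed*. The skeleton $\sigma$ consists of:

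- the set of listed agents and their seeds;
- the set $I$ and the dropped targets;
- the set $W$ of all decoy slots and kept targets, with no indication of who holds which.

The *reduced run* of $\sigma$ contains the listed agents and some dummies. One dummy accesses each slot of $W$ in every episode. One dummy accesses each dropped target in episodes $1,\dots,L$.

The true run differs from the reduced run only in covered accesses and in who plays the dummies' roles. By induction on the steps, the listed agents act identically in the two runs, and every slot has the same type of outcome. By Lemma 1, the squatter never succeeded at a dropped target. This proves (b).

### A.2 The Conditional Law of the Targets

Given $\sigma$, run the courteous rule on a fresh seed and feed it the outcomes of the reduced run, without letting it affect them. For $s\in W$, let $\Omega_s$ be the set of seeds that then access $s$ in every episode and make only covered accesses elsewhere. Put $w(s)=\Pr[\Omega_s]$. The sets $\Omega_s$ are disjoint, because an access to $s$ in episode $L$ is not covered. Call $\sigma$ *good* if
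$$w(s)\ge\frac\mu{2N}\quad\text{for all }s\in W.$$

Consider any data of the form of a skeleton, with $m=|W|-|I|$ unlisted candidates. Call the data *consistent* if, in their reduced run:

- every slot of $W$ has a success in episode $L$;
- every dropped target has a collision in episode $L$;
- no listed candidate is a decoy.

Every skeleton of a run is consistent.

**Claim 1.** *Fix consistent data $\sigma$, with their listed seeds and dropped targets. The remaining seeds and targets produce the skeleton $\sigma$ if and only if $T_i\in W$ for all $i\in I$, and there is a bijection $\phi$ from the unlisted candidates to $W\setminus\{T_i:i\in I\}$ such that each unlisted candidate $a$ has its seed in $\Omega_{\phi(a)}$.*

*Proof.* Necessity follows from Section A.1. For sufficiency, we show by induction on the steps that the true run reproduces the reduced run.

Suppose the outcomes agree so far. Then the listed agents act as in the reduced run. Each unlisted candidate $a$ plays the dummy of $\phi(a)$ and otherwise makes only covered accesses. The squatter plays the remaining dummies, since by consistency it keeps exactly the targets indexed by $I$. So the next outcomes agree.

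Consistency now shows that the decoys are exactly the unlisted candidates. ∎

Take as reference measure the counting measure on the discrete data times the law of the listed seeds. The bijection $\phi$ is unique, so the pair $(\sigma,(T_i)_{i\in I})$ has density
$$B^{-t}\,m!\prod_{s\in W\setminus\{T_i:\,i\in I\}}w(s)$$
on consistent data with $T_i\in W\cap\mathcal B_i$.

For good $\sigma$, put $Z_i=\sum_{s\in W\cap\mathcal B_i}1/w(s)$. The formula shows that the kept targets are conditionally independent, with
$$\pi_i(s)=\frac1{w(s)Z_i}\le\frac{2N}{\mu Z_i}.\tag{6}$$
It also shows that $\sigma$ has density
$$f(\sigma)=B^{-t}\,m!\prod_{s\in W}w(s)\prod_{j\in I}Z_j.$$

To bound $1/Z_i$ on average, we exchange the $i$th target for an honest agent. Consider a second experiment with one extra candidate, in which the squatter has no target in $\mathcal B_i$. Decoy slots may still lie in $\mathcal B_i$.

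Map a good $\sigma$ with $i\in I$ to the data $\sigma'$ that have the same listed agents, seeds, dropped targets and set $W$, with $I$ replaced by $I\setminus\{i\}$. This map is injective and preserves the reference measure and the reduced run. In $\sigma'$ there are $m+1$ decoys, and the extra candidate is one of them. Claim 1 applies equally to the second experiment and gives the density
$$f'(\sigma')=B^{-(t-1)}(m+1)!\prod_{s\in W}w(s)\prod_{j\in I\setminus\{i\}}Z_j=\frac{B(m+1)}{Z_i}f(\sigma).$$
The $d+1$ candidates of the second experiment are exchangeable. Reading $0/0$ as $0$, we get
$$\mathbb E\left[\frac{\mathbf 1_{\{\sigma\text{ good},\ i\in I\}}}{Z_i}\right]\le\frac1B\,\mathbb E'\left[\frac{\mathbf 1_{\{\text{the extra candidate is a decoy}\}}}{\text{number of decoys}}\right]\le\frac1{B(d+1)}.$$
By (6), the expectation in (c) is at most $2Nt/(\mu B(d+1))\le6t/(\mu B)\le t/B$. This proves (c).

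### A.3 Most Skeletons Are Good

A *probe* is a fresh seed, run in each context as an always active agent. It is fed the outcomes of the true run without affecting them. In a context $k\le\alpha K$, all episodes are *relevant*. In any other context, episodes $1,\dots,L$ are relevant. The probe is *safe* in a context if all its accesses there in relevant episodes are covered. Let $v$ be the probability, given the true run, that the probe is safe in every context.

**Claim 2.** *$w(s)\ge v\mu/N$ for all $s\in W$.*

*Proof.* Let $s$ lie in context $k$. By Lemma 1, the outcome at $s$ is a collision before some episode $\tau\le L$ and a success from $\tau$ on.

Take a seed that initially claims $s$ with persistence at least $L$, and that is safe in all other contexts. Such seeds have probability at least $vq^{L-1}/(R+1)\ge v\mu/N$. The corresponding agent behaves as the probe in the contexts before $k$, where all episodes are relevant. So it never succeeds there, and it accesses $s$ in every episode. In the contexts after $k$, it behaves as the probe before episode $\tau$ and is inactive afterwards. Hence the seed lies in $\Omega_s$. ∎

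**Claim 3.** *$\mathbb E[1-v]\le0.05$.*

*Proof.* Fix a context $k$, the targets, and the seed components of earlier contexts. Let $G$ be the set of crowd members that are active in context $k$ in all relevant episodes. Suppose for now that $|G|\ge N/4$.

Add the probe to context $k$ as a real, always active agent, and let $G^+$ be $G$ together with the probe. This enlarged process agrees with the original one up to the probe's first uncovered access. Call a member of $G^+$ *exposed* if, in a relevant episode, it accesses a slot with at most one other member of $G^+$. An unsafe probe is exposed. The members of $G^+$ are exchangeable over the relevant episodes, so
$$\Pr[\text{unsafe in context }k]\le\frac4N\,\mathbb E[\text{number of exposed members}].\tag{7}$$

*Contexts $k\le\alpha K$.* Here $|G|\ge N/2-\alpha N\ge N/4$ always holds. Between the opening of one contest and the next, the set of members of $G^+$ that access a slot can only shrink. So each contest exposes at most two members. By Lemma 2(b), a slot has at most $1+4/\lambda\le5/\lambda$ contests in expectation. Thus (7) is at most $40/(\lambda K)$. These contexts contribute at most $40\alpha/\lambda=0.01$ in total.

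*Contexts $k>\alpha K$.* For any context $k$, let $G_k$ be the set of crowd members in $A_{k,L}$. For $k>\alpha K$ this is $G$. Call a pair of a slot in context $k$ and an episode $e\le L$ *thin* if fewer than three members of $G_k$ initially claim the slot with persistence at least $e$. At a pair that is not thin, three members of $G_k$ access the slot, so nobody succeeds there. For $k>\alpha K$, nobody is exposed there either.

If $|G_k|\ge N/4$, the number of such claimants is binomial with mean at least $(\mu/4)q^{e-L}\ge4$. By the Chernoff bound, context $k$ then has at most $\eta R$ thin pairs in expectation. Each thin pair exposes at most two members, so (7) is at most $8\eta/K$. The contexts $k>\alpha K$ with $|G_k|\ge N/4$ contribute at most $8\eta$ in total.

*The size of $G_k$.* Suppose that $|G_k|<N/4$ for some $k$, and take the first such $k$. Then more than $N/4$ crowd members succeeded in episode $L$ in earlier contexts. Each of these successes is at a different thin pair, in a context $k'$ with $|G_{k'}|\ge N/4$. The expected number of such pairs is at most $\eta N$. By Markov's inequality, this case has probability at most $4\eta$.

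Altogether, $\mathbb E[1-v]\le0.01+12\eta\le0.05$. ∎

By Claim 3 and Markov's inequality, $v\ge1/2$ with probability at least $0.9$. By Claim 2, the skeleton is then good. This proves the first half of (a) and completes the proof of Lemma 6. ∎
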